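# Tight Bounds for Clustering Oligarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman, Ben-David, Loker and Sabato bounded the effect of a small set of added points on the k-means, k-medians and k-medoids clusterings of separated, balanced data. Their bound is linear in the fraction of added points, and it stays positive as that fraction tends to zero, even when all clusters have the same size.

We prove a bound that is quadratic in this fraction and whose other terms vanish with the imbalance of the clusters. We also give a condition under which the clustering does not change at all. The bound is optimal up to a constant factor, except possibly in a range where it is already $O(1/k^2)$.

Finally, we determine how much separation equal-sized clusters need in order to resist small sets, uniformly in $k$. In general normed spaces the critical ratio of gap to diameter is exactly $4$ for all three objectives. In Euclidean space it is exactly $\sqrt2$ for k-means and $1+1/\sqrt2$ for k-medians.

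## 1 Introduction

How much can a few added points change the clustering of data that has clear cluster structure? Ackerman, Ben-David, Loker and Sabato [1] call a small set with a large influence an *oligarchy*. They showed that linkage-based methods admit oligarchies even on highly clusterable data, whereas k-means, k-medians and k-medoids limit their influence.

Their guarantee for these three objectives leaves room for substantial changes. Consider ten clusters of equal size whose gaps are ten times their diameter. For k-medians, the guarantee allows a single added point to change the status of 60% of the pairs, however large the clusters are. We show that for large clusters no pair changes, and that this remains true until the added set reaches a size proportional to that of a cluster.

More generally, we find two sources of instability. An oligarchy can be large enough to take centers away from the data. Alternatively, some clusters can be so small that their centers are better spent on splitting large clusters. We bound both effects and construct data sets on which the bounds are attained.

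These bounds need some separation, and we find out exactly how much. Just below the critical value, a single center can collect points from many clusters at once. The resulting cluster holds a constant fraction of the data, and an arbitrarily small fraction of added points can control its membership. Above the critical value, this cannot happen to clusters of equal size.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Previous Work

Our model is that of [1], and the result we improve is its Theorem 4.1, restated in Section 4. We know of no later improvement of that theorem and no matching lower bound. The model bounds the diameter of the data, because one sufficiently distant point can break the classical methods [6, 8]. Later work on noise has mostly changed the objective or the algorithm [5, 7, 10, 12]. We keep the classical objectives.

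A second line of work asks when a given partition is optimal or close to optimal. Sufficient conditions for optimality have been obtained from convex relaxations [2, 14] and from wide gaps [11]. Li and Cao [13] bound the misclassification rate of a near-optimal solution by a term linear in its optimality gap plus a term for the displacement of its centers. They also find exact-recovery transitions in a two-ball model. These results are stated in terms of centers together with radii or covariances. They do not determine the worst-case effect of added points, or the critical separation for an unbounded number of clusters.

We borrow several standard ideas. Counting the points far from their centers by Markov's inequality, which drives the simplest of our bounds, is familiar from [3]. Charging a price for each center is the Lagrangian method of [9], also used for recovery in [2]. Our reduction from distances to squared distances uses the majorization behind Weiszfeld's method [4].

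## 3 Notation and Definitions

Let $(E,\|\cdot\|)$ be a finite-dimensional normed space. A data set $X=Y\cup O\subseteq E$ is finite and has diameter at most 1. Here $Y$ is the original data and $O=X\setminus Y$ is the potential oligarchy.

Throughout, $\mathcal A$ is k-means ($p=2$), k-medians ($p=1$) or k-medoids ($p=1$), with $k\ge2$. It selects a set $Q$ of at most $k$ centers that minimizes
$$\mathrm{cost}_X(Q)=\sum_{x\in X}d(x,Q)^p,\qquad d(x,Q)=\min_{q\in Q}\|x-q\|,$$
and assigns each point to a nearest center. For k-medoids the centers must lie in $X$, and they may lie in $O$. For the other objectives they are arbitrary points of $E$. Our upper and lower bounds hold for every rule for breaking ties.

The Hamming distance $\Delta(C,C')$ is the fraction of pairs of points that share a cluster in exactly one of $C$ and $C'$. It satisfies the triangle inequality. We write $C|Y$ for the restriction of $C$ to $Y$. The next two definitions are from [1].

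**Definition 3.1 (Robustness).** $Y$ is *$\delta$-robust* to $O$ if $\Delta(\mathcal A(Y),\mathcal A(X)|Y)\le\delta$.

**Definition 3.2 (Separation and balance).** The *diameter* $s$ of a clustering of $Y$ is the largest diameter of a cluster. The clustering is *$\alpha$-separable* if points in different clusters are more than $\alpha s$ apart. It is *$\beta$-balanced* if no cluster has more than $\beta|Y|$ points.

We distinguish two settings, each with its own critical separation $\alpha_0$.

| Setting | Space | Objective | $\alpha_0$ |
|---|---|---|---|
| General | any normed space | any of the three | $4$ |
| Euclidean | Euclidean | k-means | $\sqrt2$ |
| Euclidean | Euclidean | k-medians | $1+1/\sqrt2$ |

**Definition 3.3 (Worst-case robustness).** Fix a setting and an objective. Let $\delta^*(k,\beta,\alpha,s,\eta)$ be the supremum of $\Delta(\mathcal A(Y),\mathcal A(X)|Y)$ over all spaces of that setting and all data sets such that $|O|\le\eta|Y|$ and $Y$ has an $\alpha$-separable, $\beta$-balanced $k$-clustering of diameter $s$.

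Our bounds use three quantities:
$$\rho=\frac{|O|}{|Y|(\alpha s)^p},\qquad \gamma=\min\{1,\,k\beta-1\},\qquad \kappa=\frac14\Big(1-\frac{\alpha_0}{\alpha}\Big).$$
They measure the size of the oligarchy, the imbalance, and the margin above the critical separation. In statements about $\delta^*$ we put $\rho=\eta/(\alpha s)^p$.

## 4 Main Results

In this notation, Theorem 4.1 of [1] gives robustness with
$$\delta=\frac{4p}{\alpha^p}+4p\,2^p\rho+2k\beta^2. \tag{1}$$
Our first theorem starts from the same hypotheses.

**Theorem 4.1.** *Let $C$ be an $\alpha$-separable, $\beta$-balanced $k$-clustering of $Y$ with diameter $s>0$.*

*(a) For every $\alpha>0$, $Y$ is $\delta$-robust to $O$ with*
$$\delta=\beta+4\varphi_0(\beta+\varphi_0),\qquad \varphi_0=2^p(\alpha^{-p}+\rho).$$

*(b) If $\alpha>\alpha_0$, then $Y$ is $\delta$-robust to $O$ with*
$$\delta=2\beta\gamma+10\beta\varphi+4\varphi^2,\qquad \varphi=\frac1\kappa\Big(\frac{\gamma}{\alpha^p}+\rho\Big).$$

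*(c) Let $m$ and $b$ be the smallest and largest cluster sizes in $C$. If $\alpha>\alpha_0$ and*
$$\kappa m>\frac{b-m}{\alpha^p}+\frac{400\,|O|}{(\alpha s)^p}, \tag{2}$$
*then $\mathcal A(Y)=\mathcal A(X)|Y=C$.*

The proof is in Section 5.

Part (a) improves (1) whenever (1) is at most 1. Indeed, (1) is at least $2\varphi_0+2\beta$, so in that case $\beta+\varphi_0\le1/2$ and (a) gives at most $\beta+2\varphi_0$.

Parts (b) and (c) remove the terms of (1) that are unrelated to the oligarchy, unless imbalance forces them. For clusters of equal size, (1) is never below $4p/\alpha^p+2/k$, while (c) gives $\delta=0$ as soon as $\rho<\kappa/(400k)$.

The next theorem identifies the order of the worst case.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Let $\beta\in[1/k,1]$, let $s,\eta>0$, and put*
$$\mathcal B=\min\Big\{1,\ \beta\gamma+\Big(\frac{\gamma}{\alpha^p}+\rho\Big)^2\Big\}.$$

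*(a) If $\alpha>\alpha_0$, then $\delta^*\le K\mathcal B/\kappa^2$.*

*(b) Let $\alpha\ge1$ and $\alpha s\le1/16$. If $\beta\ge1/(k-1)$ or $\rho\ge512/k$, then $\delta^*\ge\mathcal B/K$. For all three objectives, this lower bound is witnessed by Euclidean data.*

For $\alpha$ bounded away from $\alpha_0$, the two bounds thus agree up to a constant factor in all five parameters at once. The range of $\beta$ and $\rho$ omitted from (b) is $\beta<1/(k-1)$ with $\rho<512/k$. There $\mathcal B=O(1/k^2)$, and we do not claim tightness.

For clusters of equal size, the results describe a transition at $\rho$ of order $1/k$. We have $\delta^*=0$ for $\rho<\kappa/(400k)$, and $\delta^*$ has order $\min\{1,\rho^2\}$ for $\rho\ge512/k$.

Our last theorem shows that no value of $\alpha_0$ in the table can be lowered.

**Theorem 4.3.** *Fix a setting, an objective and $s\in(0,1/16]$.*

*(a) If $\alpha>\alpha_0$, then $\sup_k\delta^*(k,1/k,\alpha,s,\eta)=O(\eta^2)$ as $\eta\to0$.*

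*(b) If $0<\alpha<\alpha_0$, there is a $\delta_0>0$ such that for every $\eta>0$, we have $\delta^*(k,1/k,\alpha,s,\eta)\ge\delta_0$ for infinitely many $k$.*

Part (a) is Theorem 4.2(a) with $\gamma=0$. Part (b) is proved in Section 6. We do not treat the endpoint $\alpha=\alpha_0$. For k-medoids restricted to Euclidean data, our proofs place the critical separation between $1+1/\sqrt2$ and $4$, and its exact value remains open.

## 5 Data that Prohibits Oligarchies

Let $C=\{C_1,\dots,C_k\}$ be as in Theorem 4.1. Write $n=|Y|$, $n_i=|C_i|$ and $g=\alpha s$, so that $|O|=\rho ng^p$. Put $h=g/2$ in the general setting and $h=g/\sqrt2$ in the Euclidean setting. We call the $C_i$ *clusters*, and we call the nonempty sets of $\mathcal A(X)|Y$ *parts*.

### 5.1 Arbitrary separation

We first show that a center serves at most one cluster cheaply, in the sense that every other point can be charged $h^p$. The lemma allows weights, which Section 6 will need.

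**Lemma 5.1.** *Let $P$ be a finite set with positive weights $w$, partitioned into nonempty cells $A_1,\dots,A_r$. Suppose that points in different cells are at least $g$ apart. For every $q\in E$ there are an index $i$ and a point $q'$ such that*
$$\sum_{x\in P}w(x)\|x-q\|^p\ \ge\ \sum_{x\in A_i}w(x)\|x-q'\|^p+h^p\,w(P\setminus A_i).$$
*In the general setting, $q'=q$ and every point of $P\setminus A_i$ is at distance at least $h$ from $q$. In the Euclidean setting, $q'\in\operatorname{conv}A_i$.*

*Proof.* In the general setting, let $y$ be a point of $P$ nearest to $q$, and let $A_i$ be its cell. Any $x$ in another cell satisfies $2\|x-q\|\ge\|x-q\|+\|y-q\|\ge g$.

Consider the Euclidean setting with $p=2$. Let $W=w(P)$ and $W_i=w(A_i)$. Let $\mu_i$ be the weighted centroid of $A_i$, and put $V_i=\sum_{x\in A_i}w(x)\|x-\mu_i\|^2$. The pairwise formula for the variance gives
$$\sum_{x\in P}w(x)\|x-q\|^2\ \ge\ \frac1{2W}\sum_{x,y\in P}w(x)w(y)\|x-y\|^2\ \ge\ \sum_i\frac{W_i}{W}\big(V_i+h^2(W-W_i)\big).$$
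The right side is a weighted average of the expressions in parentheses. Choose $i$ to minimize that expression, and take $q'=\mu_i$.

For $p=1$, first suppose that $r_x=\|x-q\|>0$ for all $x$. Apply the case $p=2$ with weights $w(x)/r_x$ to obtain $i$ and $q'$. Put $u_x=\|x-q'\|$ on $A_i$ and $u_x=h$ elsewhere. Then
$$\sum_xw(x)r_x\ \ge\ \sum_xw(x)\frac{u_x^2}{r_x}\ \ge\ \sum_xw(x)(2u_x-r_x),$$
which rearranges to the claim. The case $q\in P$ follows by taking a limit, since there are finitely many cells and their convex hulls are compact. □

Let $Q$ be the centers selected on $X$. Apply Lemma 5.1 to each part and its center, using unit weights and the cells cut out by $C$. Call the selected cluster the *owner* of the part. A point is a *stray* if its cluster does not own its part.

Let $a_i$ be the number of parts owned by $C_i$, so that $\sum_ia_i\le k$. Let $f_i$ be the number of strays in $C_i$, and put $f=\sum_if_i$. Charge each stray $h^p$. Charge each other point $x$ the amount $\|x-q'\|^p$, where $q'$ is the point that the lemma supplies for its part. If $L_i$ is the total charge on $C_i$, then
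$$\sum_iL_i\le\mathrm{cost}_X(Q). \tag{3}$$

The next lemma converts the number of strays into a Hamming distance. Call a pair *merged* if it lies in one part but in two clusters.

**Lemma 5.2.** *Suppose that $f\le\tau n$. The fraction of merged pairs is at most $2\tau(\beta+\tau)$, and*
$$\Delta(C,\mathcal A(X)|Y)\le\beta(k\beta-1)+5\beta\tau+2\tau^2.$$

*Proof.* We use $(t-1)/(n-1)\le t/n$ for $t\le n$. Every merged pair contains a stray, and every part has at most $\min\{b+f,n\}$ points. This gives the first claim.

It remains to count pairs that lie in one cluster $C_i$ but in two parts. If $a_i\le1$, such a pair contains a stray. These pairs therefore form a fraction at most $2\tau\beta$.

Let $t_0$ be the number of clusters with $a_i=0$. Since $\sum_ia_i\le k$, at most $t_0$ clusters have $a_i\ge2$, and the pairs inside them form a fraction at most $\beta t_0b/n$. A cluster with $a_i=0$ consists of strays, so
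$$t_0b\le\sum_i(b-n_i)+f\le(k\beta-1+\tau)n.$$
Adding the three contributions proves the lemma. □

Theorem 4.1(a) follows by working in the general setting. Taking one point from each cluster gives centers of cost at most $ns^p+|O|$. By (3), $f(g/2)^p\le ns^p+|O|$, that is, $f\le\varphi_0n$. The same bound holds for the run on $Y$ alone. A pair on which $\mathcal A(Y)$ and $\mathcal A(X)|Y$ disagree either lies inside a cluster or is merged in one of the two runs. Pairs of the first kind form a fraction at most $\beta$, and Lemma 5.2 bounds the rest by $4\varphi_0(\beta+\varphi_0)$.

### 5.2 Separation above the threshold

Assume now that $\alpha>\alpha_0$. We compare the loss from depriving a cluster of its center with the gain from giving another cluster an extra one.

In the general setting, put $U_i=n_is^p$ and $G=s^p$. In the Euclidean setting, put
$$U_i=\min_{c\in\operatorname{conv}C_i}\sum_{x\in C_i}\|x-c\|^p,\qquad G=s^p/2.$$
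In both settings, some admissible center $c_i\in\operatorname{conv}C_i$ serves $C_i$ at cost at most $U_i$. In the general setting any point of $C_i$ will do. Call $C_i$ *intact* if $a_i=1$ and $f_i=0$.

**Lemma 5.3.** *If $C_i$ is not intact, then*
$$L_i-U_i\ge\kappa g^pf_i+(1-a_i)Gn_i.$$
*If moreover $a_i=1$ and the setting is general, then $L_i-U_i\ge\kappa g^pn_i$.*

*Proof.* In the general setting $h>2s$, and for $p\in\{1,2\}$ we have
$$h^p-2s^p\ge(h-s)^p-s^p\ge\kappa g^p.$$
If $a_i=0$, then $f_i=n_i$ and $L_i-U_i=n_i(h^p-s^p)$, which suffices. If $a_i\ge2$, then $L_i-U_i\ge h^pf_i-Gn_i$, which also suffices. If $a_i=1$, then $C_i$ contains a stray $x$. Since $x$ is assigned to a nearest center, $d(x,Q)\ge h$. Every point of $C_i$ is then at least $h-s$ from $Q$, so $L_i\ge n_i(h-s)^p$. Both claims follow.

In the Euclidean setting, the two values of $\alpha_0$ give
$$h^p-s^p\ \ge\ h^p-(s/\sqrt2)^p-G\ =\ h^p\big(1-(\alpha_0/\alpha)^p\big)\ \ge\ \kappa g^p. \tag{4}$$
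The mean squared distance from $C_i$ to its centroid is at most $s^2/2$. Hence $U_i\le n_i(s/\sqrt2)^p$, and (4) settles the case $a_i=0$.

If $a_i\ge1$, take the part owned by $C_i$ that contains the most points of $C_i$, and use its point $q'\in\operatorname{conv}C_i$ as a center for all of $C_i$. The number of points of $C_i$ outside this part is at most
$$f_i+(1-1/a_i)n_i\le f_i+(a_i-1)n_i/2,$$
and each is within $s$ of $q'$. Therefore $U_i\le L_i-h^pf_i+s^pf_i+(a_i-1)Gn_i$, and (4) completes the proof. □

When these inequalities are added, the terms containing $G$ cancel up to the differences in cluster size.

**Lemma 5.4.** *We have*
$$\sum_{i:\,C_i\text{ not intact}}(L_i-U_i)\le|O|\qquad\text{and}\qquad \kappa f\le\alpha^{-p}\sum_{i:\,a_i=0}(b-n_i)+\rho n.$$

*Proof.* Both claims are trivial if all clusters are intact. Otherwise, give each intact cluster the point $q'$ of its part, and give each other cluster the center $c_i$. These centers are admissible. At least one of them lies in $\operatorname{conv}Y$, and so is within distance 1 of every point of $O$. By the optimality of $Q$,
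$$\mathrm{cost}_X(Q)\le\sum_{\text{intact}}L_i+\sum_{\text{not intact}}U_i+|O|.$$
Together with (3), this proves the first claim. Lemma 5.3 then yields
$$\kappa g^pf+G\sum_i(1-a_i)n_i\le|O|.$$
Since $\sum_i(1-a_i)\ge0$,
$$\sum_i(1-a_i)n_i\ \ge\ -\sum_i(1-a_i)(b-n_i)\ \ge\ -\sum_{i:\,a_i=0}(b-n_i).$$
Divide by $g^p$ and use $G\le s^p$. □

**Lemma 5.5.** *If (2) holds, then every cluster is intact.*

*Proof.* Suppose that $t_0\ge1$ clusters have $a_i=0$. Then $f\ge t_0m$, and Lemma 5.4 gives $t_0\big(\kappa m-(b-m)/\alpha^p\big)\le\rho n$, contrary to (2). So every $a_i$ equals 1, and $f\le\rho n/\kappa$.

Suppose that there is a stray. In the general setting, the second claim of Lemma 5.3 and the first claim of Lemma 5.4 give $\kappa m\le\rho n$, again contrary to (2).

In the Euclidean setting, let $q_i$ be the center of the part owned by $C_i$. Let $\bar q_i$ be its projection onto $\operatorname{conv}C_i$, and put $e_i=\|q_i-\bar q_i\|$. Say that the stray $x\in C_i$ is assigned to $q_j$. Writing $\bar q_j$ as a convex combination $\sum_{y\in C_j}t_yy$, we get
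$$\|x-\bar q_j\|^2=\sum_yt_y\|x-y\|^2-\tfrac12\sum_{y,y'}t_yt_{y'}\|y-y'\|^2\ge g^2-s^2/2.$$
Consequently
$$\sqrt{g^2-s^2/2}-e_j\le\|x-q_j\|\le\|x-q_i\|\le s+e_i.$$
As $s<g/\sqrt2$, we obtain $e_i+e_j\ge(\sqrt3/2-1/\sqrt2)g>2g/13$. Thus one of the $e_l$ exceeds $g/13$.

For every $l$ and every $y\in C_l$, projection gives $\|y-q_l\|^2\ge\|y-\bar q_l\|^2+e_l^2$, and $\|y-\bar q_l\|\le s<g/\sqrt2$. When $e_l>g/13$, it follows that
$$\|y-q_l\|^p\ge\|y-\bar q_l\|^p+g^p/250.$$
For $p=1$ this uses $\sqrt{1/2+1/169}-\sqrt{1/2}>1/250$.

The non-strays of $C_l$ number at least $m-f$, and their cost with respect to $\bar q_l$ is at least $U_l-f_ls^p$. Summing over all non-strays,
$$\sum_lU_l-fs^p+(m-f)g^p/250\ \le\ \mathrm{cost}_X(Q)\ \le\ \sum_lU_l+|O|.$$
Hence $m\le251f+250\rho n\le400\rho n/\kappa$, using $\kappa\le1/4$. This contradicts (2). □

*Proof of Theorem 4.1(b) and (c).* The lemmas also apply with $O$ replaced by the empty set, so (c) follows from Lemma 5.5.

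If $k\beta-1>1$, then $\gamma=1$ and $\varphi_0\le\varphi$, so (b) follows from (a). Otherwise $\sum_i(b-n_i)\le\gamma n$, and Lemma 5.4 gives $f\le\varphi n$ for both runs. By Lemma 5.2, each output is within $\beta\gamma+5\beta\varphi+2\varphi^2$ of $C$. The triangle inequality gives (b). □

*Proof of Theorem 4.2(a).* We need only absorb the term $\beta\varphi$ in Theorem 4.1(b). If $\gamma\ge\beta/2$, then $\beta\varphi\le(\beta^2+\varphi^2)/2\le\beta\gamma+\varphi^2/2$.

If $\gamma<\beta/2$, then $m\ge n-(k-1)\beta n=(\beta-\gamma)n>\beta n/2$ and $b-m\le\gamma n$. Either (2) holds and the distance is zero, or $\kappa\beta/2<\gamma/\alpha^p+400\rho\le400\kappa\varphi$. In the second case $\beta\varphi\le800\varphi^2$. □

## 6 Data that Admits Oligarchies

All our lower bounds use one observation. If a set of centers is optimal, then an oligarchy can force it by placing a small mass on each center. If two oligarchies force very different clusterings of $Y$, at least one of them is far from $\mathcal A(Y)$.

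### 6.1 Weighted configurations

A *configuration* is a finite set of *sites* with weights $\mu(x)\ge0$ that sum to 1. The sites are divided into $k$ nonempty clusters, each of weight at most $\beta$ and diameter at most $s$. Sites in different clusters are more than $\alpha s$ apart.

For a finitely supported measure $w$, a set of centers is *optimal* if it minimizes $\mathrm{cost}_w(Q)=\sum_xw(x)d(x,Q)^p$ among all sets of at most $k$ points of the space.

**Lemma 6.1.** *Let $\mu$ be a configuration with $s\le1/4$, and let $\nu,\nu'$ be finitely supported measures of mass less than $\eta$. Let $Q,Q'$ be $k$-element sets that are optimal for $\mu+\nu$ and $\mu+\nu'$, respectively. Suppose that the sites, the two supports, $Q$ and $Q'$ together have diameter at most $1/2$.*

*Call a site decided if it has a unique nearest point in $Q$ and a unique nearest point in $Q'$. Let $D$ be the sum of $\mu(x)\mu(y)$ over ordered pairs of decided sites that share their nearest point in exactly one of $Q,Q'$. Then $\delta^*(k,\beta,\alpha,s,\eta)\ge D/2$.*

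*For $p=1$ this holds for both k-medians and k-medoids. If the configuration is Euclidean, so are the resulting data sets.*

*Proof.* Shrink everything slightly, so that cluster diameters are below $s$ while distances between clusters still exceed $\alpha s$. Add a coordinate, with norm $\|(x,t)\|=(\|x\|^2+t^2)^{1/2}$. Dropping this coordinate does not increase distances, so $Q$ and $Q'$ remain optimal.

Let $n$ be a large multiple of $k$. Since $k\lfloor\beta n\rfloor\ge n$, we can choose nonnegative integers $n_x=n\mu(x)+O(1)$ that sum to $n$ and give each cluster a total between 1 and $\beta n$. Replace each site $x$ by $n_x$ distinct copies $(x,t)$ with $0<t\le1/n$. In one cluster of positive weight, raise the last coordinate of a highest copy until the cluster has diameter exactly $s$. The resulting set $Y_n$ has the required clustering.

Choose $\epsilon>0$ so that $\bar\nu=\nu+\epsilon\sum_{q\in Q}\delta_q$ has mass less than $\eta$, where $\delta_q$ is a unit mass at $q$. Form $O_n$ by replacing each atom $x$ of $\bar\nu$ with $\lfloor n\bar\nu(x)\rfloor$ distinct copies $(x,t)$, where $-1/n\le t\le0$ and one copy has $t=0$. For large $n$, the set $X_n=Y_n\cup O_n$ has diameter at most 1 and contains $Q$. In particular, $Q$ is admissible for k-medoids.

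Let $Q_n$ be the centers selected on $X_n$, and let $V=\mathrm{cost}_{\mu+\nu}(Q)$. Comparison with $Q$ gives $\mathrm{cost}_{X_n}(Q_n)/n\le V+o(1)$. Every atom of positive weight therefore stays at bounded distance from $Q_n$, and so
$$\frac1n\mathrm{cost}_{X_n}(Q_n)\ \ge\ \mathrm{cost}_{\mu+\bar\nu}(Q_n)-o(1)\ \ge\ V+\epsilon\sum_{q\in Q}d(q,Q_n)^p-o(1).$$
Each of the $k$ points of $Q$ thus has a center of $Q_n$ within $o(1)$, and this accounts for all of $Q_n$. For large $n$, the copies of decided sites, apart from the raised copy, are grouped according to their nearest point in $Q$.

Construct $O_n'$ in the same way from $\nu'$ and $Q'$. The two resulting clusterings of $Y_n$ are at distance at least $D-o(1)$. One of them is at distance at least $D/2-o(1)$ from $\mathcal A(Y_n)$. □

To certify optimality, we give each center a price $\lambda$ and each site a budget. For a weighted set $P$, let $c(P)=\min_q\sum_{x\in P}w(x)\|x-q\|^p$.

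**Lemma 6.2.** *Let the support of $w$ be divided into islands at mutual distance at least $2R$. Let $\lambda\ge0$, and give each site a budget $y(x)\le w(x)R^p$. Suppose that*
$$c(P)+\lambda\ge\sum_{x\in P}y(x) \tag{5}$$
*for every nonempty subset $P$ of an island. If the support has a partition into $k$ parts that each attain equality in (5), then minimizing centers of these parts form an optimal set.*

*Proof.* Consider any center and the sites it serves. A site at distance at least $R$ pays at least its budget. The remaining sites lie in one island, so together they pay at least their budgets minus $\lambda$. Any $k$ centers therefore cost at least $\sum_xy(x)-k\lambda$, and the given partition attains this value. □

Our main building block is a Euclidean regular simplex with side $a$ and $\ell\ge2$ vertices of weight $w$ each. By symmetry and convexity, the centroid is an optimal center for any $t$ of its vertices. Their cost is $wa^p\psi(t)$, where
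$$\psi(t)=(t-1)/2\quad(p=2),\qquad \psi(t)=\sqrt{t(t-1)/2}\quad(p=1).$$
The function $\psi$ is concave on $[1,\infty)$, and $\psi(1)=0$. Put $\chi_\ell=\psi(\ell)/(\ell-1)\in[1/2,1]$.

Call the simplex *critical* if $\lambda=\chi_\ell wa^p$. If each vertex of a critical simplex has budget $\lambda$, concavity gives (5), with equality for single vertices and for the whole simplex.

### 6.2 Matching the upper bound

Assume that $\alpha\ge1$ and $g=\alpha s\le1/16$. We give one Euclidean construction for each of the terms $\rho^2$, $\beta\gamma$ and $(\gamma/\alpha^p)^2$.

In all three, every site of positive weight has budget $\lambda$, and $R=1/8$. Each island has diameter at most $2g\le1/8$. We place one point of island $i$ at $e_i/4$, where the $e_i$ are orthonormal, and let the island extend in directions orthogonal to all the $e_i$. The islands are then more than $2R$ apart, and the total diameter is below $1/2$. The centers are centroids of the indicated parts, and every site of positive weight is decided.

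In the first construction, the oligarchy takes centers for itself.

**Lemma 6.3.** *If $\rho\ge512/k$, then $\delta^*=\Omega(\min\{1,\rho^2\})$.*

*Proof.* Let $j=\min\{k-1,\lfloor k\rho/512\rfloor\}\ge1$. Each cluster is a single site of weight $1/k$. Let $j+1$ of them form a simplex of side $2g$, and make each of the others an island. Choose $\lambda$ so that the simplex is critical. Then $\lambda\le(2g)^p/k\le R^p/k$.

Let $\nu$ consist of $j$ further one-site islands, each of weight $(16g)^p/k\ge\lambda/R^p$. Its mass is at most $256jg^p/k\le\eta/2$. By Lemma 6.2, it is optimal for $\mu+\nu$ to merge the simplex and leave all other sites alone. For $\nu'=0$, the $k$ sites themselves are optimal centers. Hence $D=j(j+1)/k^2$, and $j/k\ge\min\{1/2,\rho/1024\}$. Apply Lemma 6.1. □

In the second, negligible clusters release their centers, and the oligarchy decides how these centers are used.

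**Lemma 6.4.** *If $\beta\ge1/(k-1)$, then $\delta^*\ge\beta\gamma/36$ for every $\eta>0$.*

*Proof.* Let $t=\lfloor\gamma/\beta\rfloor=\lfloor\min\{1/\beta,\,k-1/\beta\}\rfloor\ge1$. Then $2t\le k$ and $t\beta\le1\le(k-t)\beta$.

Make every cluster an island. Let $t$ clusters be sites of weight zero. Let another $t$ clusters each consist of three equally spaced collinear sites, with spacing $\sigma$ and weight $\beta'/3$ per site, where $\beta'\in[\beta/2,\beta]$. Let the remaining clusters be single sites with weights in $(0,\beta]$. The inequalities above allow the weights to sum to 1.

Let $\lambda$ be the cost of an adjacent pair in a triple. A whole triple costs at least $2\lambda$, so (5) holds. For small $\sigma>0$, the conditions on diameters and budgets hold as well. It is therefore optimal to merge the left pair of every triple, and also optimal to merge the right pair of every triple. With $\nu=\nu'=0$, we get $D=4t(\beta'/3)^2\ge t\beta^2/9\ge\beta\gamma/18$. □

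In the third, many light clusters are on the verge of merging.

**Lemma 6.5.** *If $k\gamma\ge4$, then $\delta^*=\Omega(\gamma^2/\alpha^{2p})$ for every $\eta>0$.*

*Proof.* Let $\ell=\lfloor k\gamma/2\rfloor\ge2$. Then $\ell\le k/2$, and $\ell\le k\gamma/(1+\gamma)\le k-1/\beta$.

Let $\ell$ clusters be single sites of weight $w=1/(16k\alpha^p)$ that form a simplex of side $2g$. Choose $\lambda$ to make it critical, so that $\lambda\le w(2g)^p\le s^p/(4k)$.

Make each other cluster an island of weight $\beta'=(1-\ell w)/(k-\ell)\in[1/k,\beta]$. Let $\ell-1$ of them be critical two-vertex simplices, and let the rest be single sites. The side of these pairs is at most $s$, because $\lambda\le\chi_2(\beta'/2)s^p$. Every site has weight at least $w\ge\lambda/R^p$.

By Lemma 6.2, the original clustering is optimal. So is the clustering that merges the light clusters and splits every pair. With $\nu=\nu'=0$, we get $D\ge\ell(\ell-1)w^2$, and $\ell\ge k\gamma/4$. □

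*Proof of Theorem 4.2(b).* Suppose that $\beta\ge1/(k-1)$, so that $\gamma\ge\beta\ge1/k$. Lemma 6.4 supplies the term $\beta\gamma$. The term $\gamma^2/\alpha^{2p}$ comes from Lemma 6.5, unless $k\gamma<4$, in which case it is at most $4\beta\gamma$. The term $\min\{1,\rho^2\}$ comes from Lemma 6.3, unless $\rho<512/k$, in which case it is $O(\beta\gamma)$.

If instead $\beta<1/(k-1)$ and $\rho\ge512/k$, then $\gamma<\beta<\rho$, and Lemma 6.3 alone suffices. □

### 6.3 Below the threshold in Euclidean space

The remaining constructions prove Theorem 4.3(b). We describe them with every cluster having weight 1. Before applying Lemma 6.1, we divide all weights by $k$ and rescale so that the largest cluster diameter is $s$. The total diameter will always be at most eight times the largest cluster diameter, so it is at most $1/2$ after rescaling.

For k-means, each cluster has a light point that can be drawn into a common part.

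**Lemma 6.6.** *Theorem 4.3(b) holds for Euclidean k-means.*

*Proof.* Since $\alpha<\sqrt2$, we can fix $\theta\in(0,1/2)$ with $\alpha^2<2(1-\theta)$. Put $j=k-1$, and define $\sigma>1$ by
$$\sigma^2=\frac1{1-\theta}+\frac1{1+j\theta}.$$
For $i\le j$, cluster $i$ consists of a *main site* $(1+\sigma)e_i$ of weight $1-\theta$ and a *satellite* $e_i$ of weight $\theta$. Cluster $k$ is the single site $e_k$. Different clusters are at least $\sqrt2$ apart, which exceeds $\alpha\sigma$ for large $k$. The total diameter is below $3\sigma$.

Minimizing the cost amounts to maximizing the sum over the parts of
$$\Gamma(P)=\Big\|\sum_{x\in P}w(x)x\Big\|^2\Big/\,w(P).$$
By orthogonality, $\Gamma(P)$ is the average, by weight, of the values of $\Gamma$ on the intersections of $P$ with the clusters. A satellite has value $\theta$ and $e_k$ has value 1. A main site has value $A=(1-\theta)(1+\sigma)^2>2$. A whole two-site cluster has value $B=(1+(1-\theta)\sigma)^2>1$. Moreover,
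$$A-B=\theta\big((1-\theta)\sigma^2-1\big)=\frac{\theta(1-\theta)}{1+j\theta}>0.$$
If $\ell$ satellites join $e_k$ and the others stay with their main sites, the total is
$$F(\ell)=jB+\ell(A-B)+\theta+\frac{1-\theta}{1+\ell\theta}.$$
This function is convex, and $F(0)=F(j)>jA+\theta$.

We check that every optimal partition has this form. If two main sites share a part, the total is at most $(j-1)A+2<jA$. If the main sites are in distinct parts and $e_k$ joins one of them, the total is at most $jA+\theta$. So the main sites and $e_k$ occupy the $k$ parts, one each.

Suppose that the part of a main site contains satellites of other clusters, of total weight $z>0$. Let the rest of that part have weight $a\le1$ and value $V\in\{A,B\}$. Move these satellites to the part of $e_k$. The first part gains $(V-\theta)z/(a+z)$. The second has value $\theta+(1-\theta)/T$ when its weight is $T\ge1$, so it loses at most $(1-\theta)z/(1+z)$. The gain exceeds the loss, contradicting optimality.

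Thus $\ell=0$ and $\ell=j$ are both optimal. Every site is decided, since moving a tied site and recomputing the distinct centroids would strictly lower the cost. With $\nu=\nu'=0$, we get $D\ge j(j-1)\theta^2/k^2$, which tends to $\theta^2$. □

For k-medians, whole clusters join the common part so that other clusters can be split.

**Lemma 6.7.** *If $\alpha<1+1/\sqrt2$, the conclusion of Theorem 4.3(b) holds for k-medians and k-medoids on Euclidean data.*

*Proof.* Choose $h\in(1,\tfrac12+\tfrac1{\sqrt2})$ with $\sqrt2h>\alpha$. Choose $N$ so large that $\lambda=h-\psi(N)/N$ is below $1/2$. Let $k=4j$ with $j\ge2$.

Let $3j$ clusters be simplices with sites
$$\sqrt{h^2-1/2}\;e_i+e_{il}/\sqrt2,\qquad l=1,\dots,N,$$
each of weight $1/N$, where all the vectors $e_i,e_{il}$ are orthonormal. These sites have norm $h$. Their distances are 1 within a cluster and $\sqrt2h$ between clusters. Let $\nu=\nu'$ be a mass $\sqrt k$ at the origin. The simplices and the origin form one island.

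Each of the other $j$ clusters is an island consisting of two sites of weight $1/2$ at distance 1, centered at the origin before translation. Translate the islands by vectors of length 2 in new, mutually orthogonal directions. We can then take $R=5/4$, and the total diameter is below 4. Within an island we continue to use its untranslated coordinates.

Give each simplex site budget $h/N$ and each other site budget $\lambda$. Condition (5) holds for the pairs because $\lambda<1/2$.

Let $P$ be a set of simplex sites. By Lemma 5.1, for some $t\in\{1,\dots,N\}$,
$$c(P)\ \ge\ h\,w(P)-\frac{th-\psi(t)}{N}\ \ge\ h\,w(P)-\lambda.$$
The last step holds because $\psi(t+1)-\psi(t)\le1<h$ for $t\ge1$. So (5) holds for $P$, with equality for a whole simplex.

Now add the origin to $P$. We have $\|x-q\|\ge h-\langle q,x\rangle/h$ for $x\in P$. Different simplices are orthogonal, so $\|\sum_{x\in P}w(x)x\|\le h\sqrt k$. Therefore
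$$\sqrt k\,\|q\|+\sum_{x\in P}w(x)\|x-q\|\ge h\,w(P),$$
with equality at $q=0$. So (5) holds with equality for every subset of this island that contains the origin.

By Lemma 6.2, an optimal set consists of the origin, the $2j$ sites of the pairs, and the centroids of any $2j-1$ simplices. All sites are decided, and the other $j+1$ simplices are merged at the origin. Two disjoint choices of these $j+1$ simplices give $D\ge2j(j+1)/k^2\ge1/8$. After normalization $\nu$ has mass $1/\sqrt k$, which is below $\eta$ for large $k$. □

### 6.4 Below the threshold in normed spaces

In a general norm, the best center of a cluster can be almost twice the cluster's diameter away from one of its points. That point may prefer a center lying halfway between clusters. This is the source of the constant 4.

**Lemma 6.8.** *Theorem 4.3(b) holds in the general setting for all three objectives.*

*Proof.* Choose $h\in(1.9,2)$ with $2h>\alpha$, and choose $r\in(h-1,1)$. Put $\epsilon=(1+r-h)/2\in(0,0.05)$, and fix an integer $N\ge2+4/(1-r)$. Choose $\theta\in(0,0.01]$ so small that
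$$\zeta=\min\big\{0.3,\ (1-\theta)\big((r+\epsilon/N)^p-r^p\big)-\theta h^p\big\}$$
is positive. Put $\lambda=(1-\theta)(h^p-r^p)<4$. Then $\lambda>0.89$ if $p=1$, and $\lambda>2.5$ if $p=2$. None of these numbers depends on $k$, which we take to be even.

*The metric.* Each cluster has $N$ *main sites* of weight $(1-\theta)/N$ each and one *satellite* of weight $\theta$. Join every two sites of a cluster by an edge of length 1. For each cluster, add an auxiliary vertex joined to its main sites by edges of length $r$.

Add three *hubs*. Join $z_0$ to all sites, $z_1$ to the sites of the first $k/2$ clusters, and $z_2$ to the remaining sites, by edges of length $h$. Let $d$ be the shortest-path metric. Sites in different clusters are $2h$ apart, and the distance from a hub to a site is $h$ or $3h$. Each satellite is at distance $1+r$ from the auxiliary vertex of its cluster.

*The norm.* Fix a cluster with auxiliary vertex $c$ and satellite $v$, and let $\Phi=\min\{d(c,\cdot),1+r\}$. For each set $T$ of at least $N/2$ of its main sites, each $u\in T$ and each $\xi\in\{0,1/N\}$, define a function on the vertices by
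$$F_u(x)=\begin{cases}-r,&x=u,\\[2pt] r(1+|T|\xi)/(|T|-1),&x\in T\setminus\{u\},\\[2pt] \xi\,\Phi(x),&x\notin T.\end{cases}$$
We have $F_u(c)=0$, and all values other than $F_u(u)$ lie in $[0,2/(|T|-1)]\subseteq[0,1-r]$. Distinct vertices are at least $r>1-r$ apart, and $c$ is the only other vertex at distance less than 1 from $u$. So $F_u$ is 1-Lipschitz. Also,
$$\frac1{|T|}\sum_{u\in T}F_u=\xi\,\Phi. \tag{6}$$

Map the vertices into a space with the maximum norm. As coordinates, use all the functions $d(x,\cdot)$ together with all the functions $\Phi$ and $F_u$ just defined, over all clusters and all choices of $T$ and $\xi$. This is the Fréchet embedding with extra 1-Lipschitz coordinates, so it is an isometry. Let $E$ be the affine hull of the image, with any of its points as origin. The linear relation (6) among coordinates holds throughout $E$.

For $q\in E$, we have $\|q-u\|\ge F_u(q)+r$ and $\Phi(q)\ge1+r-\|q-v\|$. Averaging over $u\in T$ and using both values of $\xi$ gives
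$$\frac1{|T|}\sum_{u\in T}\|q-u\|\ \ge\ r+\frac1N\big(1+r-\|q-v\|\big)_+. \tag{7}$$

*What one center can save.* Define
$$S(q)=\sum_xw(x)\big(h^p-\|x-q\|^p\big)_+,$$
where the sum runs over the sites of the clusters. We claim that $S(q)\le\lambda$ for all $q$, and that $S(q)\le\lambda-\zeta$ if $q$ is within $h+\epsilon$ of any satellite.

At most one cluster contributes to $S(q)$, and the claim is trivial if none does. Otherwise, let $T$ be the set of its main sites at distance less than $h$ from $q$. There are three cases.

1. Suppose that $q$ is within $h+\epsilon$ of the satellite of another cluster. Every contributing site is then at least $h-\epsilon$ from $q$, so $S(q)\le4\epsilon\le\lambda-\zeta$.

2. Suppose that $|T|<N/2$. Some main site is at least $h$ from $q$, so the whole cluster is at least $h-1$ from $q$. The contributing weight is at most $0.51$. Hence $S(q)\le0.51\big(h^p-(h-1)^p\big)\le\lambda-\zeta$.

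3. In the remaining case, (7) and Jensen's inequality show that the main sites contribute at most $\lambda$. If the cluster's satellite is farther than $h+\epsilon$ from $q$, it contributes nothing. If not, (7) gives $S(q)\le(1-\theta)\big(h^p-(r+\epsilon/N)^p\big)+\theta h^p\le\lambda-\zeta$.

This proves the claim.

*The two oligarchies.* Put $e=\min\{\epsilon,\zeta/9\}$ and $M=8/e^p$. Let $H$ be $\{z_0\}$ or $\{z_1,z_2\}$, and add a mass $M$ at each point of $H$. Let $Q$ be an optimal set of $k$ centers for the resulting measure.

The hubs in $H$ together with $k-|H|$ auxiliary vertices have cost at most $kh^p-(k-|H|)\lambda$. The cost of $Q$ is at least $kh^p-\sum_{q\in Q}S(q)+M\sum_{z\in H}d(z,Q)^p$. Hence
$$M\sum_{z\in H}d(z,Q)^p+\sum_{q\in Q}\big(\lambda-S(q)\big)\le|H|\lambda\le8. \tag{8}$$
All terms on the left are nonnegative. Each $z\in H$ therefore has a center $q_z$ within distance $e$, and these centers are distinct. Every site is at least $h-e$ from $q_z$, so $S(q_z)\le4e$. Substituting into (8), every other center $q$ satisfies $\lambda-S(q)\le8e<\zeta$.

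By the claim, these other centers are farther than $h+\epsilon$ from all satellites. The unique nearest center of each satellite is thus $q_z$, where $z$ is its adjacent hub in $H$. So $H=\{z_0\}$ puts all satellites together, while $H=\{z_1,z_2\}$ divides them into two halves. This gives $D\ge\theta^2/2$.

It remains to check the hypotheses of Lemma 6.1. The centers other than the $q_z$ have $S(q)>0$. Every center and every hub is therefore within $h+\epsilon$ of a site, and the total diameter is at most $4h+2\epsilon<8$. After normalization the added mass is at most $2M/k$, which is below $\eta$ for large $k$. Lemma 6.1 gives $\delta^*\ge\theta^2/4$. □

Lemmas 6.6, 6.7 and 6.8 together prove Theorem 4.3(b).
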